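# Sharp Error Bounds for H¹ Dual Smoothing in L¹ Data Fitting with Random Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method of Clason, Jin, and Kunisch for L¹ data fitting adds a term $\frac\beta2\|\nabla p\|^2$ to the dual problem. We determine how much accuracy this term costs. We consider inverses of differential operators of order $m>d/2$ on a cube of dimension $d\le3$, and solutions that satisfy a source condition. The data are sampled with mesh size $h$, and each sample receives a Gaussian outlier with a fixed probability. For every $\beta\ge0$, the worst-case error with the best regularization parameter has the exact order
$$h^m+\big(\min\{1,\beta/h^2\}\,h^{d/2}\big)^{2m/(4m+d)}.$$
The lower bound holds even if that parameter is chosen with knowledge of the solution. Thus the order of unsmoothed L¹ fitting is retained if and only if $\beta=O(h^{2m+2})$, and for $\beta\ge h^2$ the order is that of least squares. For a fixed small regularization parameter and a nonzero solution, the reconstructions converge in probability as $h,\beta\to0$ if and only if $\beta/h^2$ has no accumulation point in $(0,\infty)$.

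**Key words.** L¹ data fitting, impulsive noise, dual smoothing, lower bounds, random obstacle problem

**AMS subject classifications.** 65J20, 65J22, 49M29, 62G35

## 1. Introduction

We study the recovery of $x^\dagger$ from measurements $y$ of $Kx^\dagger$, some of which are exact while the others are grossly wrong. For such data one commonly minimizes $\|Kx-y\|_{L^1}+\frac\alpha2\|x\|_{L^2}^2$. Clason, Jin, and Kunisch [8] obtain a superlinearly convergent method by passing to the smoothed dual problem
$$\min_{\|p\|_{L^\infty}\le1}\ \frac1{2\alpha}\|K^*p\|_{L^2}^2+\frac\beta2\|\nabla p\|_{L^2}^2-\langle p,y\rangle_{L^2},\qquad x=\frac1\alpha K^*p.$$
Their function space analysis of Newton's method is for fixed $\beta>0$. For fixed data they prove convergence as $\beta\to0$ [8, Thm. 3.2], without a rate. In their experiments the error is smallest for extremely small $\beta$, and it is not monotone in $\beta$. This raises the question of how small $\beta$ must be, and whether a better choice of $\alpha$ can compensate for a larger $\beta$.

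The advantage of the unsmoothed L¹ term has been explained in several ways. Nikolova [15] showed that it fits part of the data exactly. Hohage and Werner [12], and König, Werner, and Hohage [14], bounded the error in terms of the measure of the corrupted set. Pointwise smoothing of Huber type is used in [7], and its failure to give exact recovery in total variation denoising is shown in [5]. Cox [10] showed that smoothing splines with a smooth robust loss behave like least squares splines with a modified noise level.

None of these results quantifies the effect of the gradient term, which couples all data points and makes the loss nonlocal. On a grid, the usual perturbation argument bounds the squared change in the solution by $C\beta/(\alpha h^2)$. This says nothing once $\beta\ge h^2$, and we know of no earlier lower bound.

We prove three results for the noise model of [8]. First, we find the exact order of the worst-case error for all $\beta\ge0$. It is the order that Gaussian noise of standard deviation $\min\{1,\beta/h^2\}$ at *every* data point would produce. Second, for $\beta=O(h^2)$ we show that every nonzero solution, however smooth, needs $\beta=O(h^{2m+2})$ to be recovered with error $O(h^m)$. Third, for fixed small $\alpha$ and $h,\beta\to0$, convergence fails precisely at the scale $\beta\asymp h^2$.

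The proofs treat the dual problem as a double obstacle problem with random forcing, and they draw on several known ideas. Scattered pinned sites act like a zeroth order term, as in Cioranescu and Murat [6]. The length scale in section 3.3 comes from the scaling argument of Imry and Ma [13]. Dario, Harel, and Peled [11] use resampling of the forcing to study surfaces without obstacles. Comparison with the linear solution, used in Appendix A, is standard for reflected stochastic equations; see [17].

Section 2 states the results, and section 3 collects properties of minimizers. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats fixed $\alpha$.

## 2. Setting and main results

### 2.1. Discrete problem

Let $\Omega=(0,1)^d$ with $d\le3$, and let $m>d/2$ be an integer. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Throughout we assume the following.

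**(K)** The operator $K:L^2(\Omega)\to H^m(\Omega)$ is linear and bounded. There is a differential operator $A$ of order $m$, with coefficients in $C^\infty(\overline\Omega)$ and formal adjoint $A'$, such that $KA\varphi=\varphi=K^*A'\varphi$ for all $\varphi\in C_c^\infty(\Omega)$.

Here $K^*$ is the adjoint in $L^2$. The assumption holds with $m=2$ for the inverse Dirichlet Laplacian, and hence for the operators in Examples 1 and 3 of [8]. It also holds for $m$-fold integration on $(0,1)$. The source condition of [8] defines the set
$$\mathcal M=\{K^*w:\ \|w\|_{L^\infty}\le1\}.$$

Let $n$ be a power of two and $h=1/n$. The *sites* are the midpoints of the $N=n^d$ grid cells. For grid functions put $\langle p,q\rangle=N^{-1}\sum_ip_iq_i$, and let $|\cdot|_s$ be the corresponding normalized $\ell^s$ norms. Define
$$(Lp)_i=\sum_{j\sim i}(p_i-p_j),\qquad |p|_L^2=\langle Lp,p\rangle,$$
where the sum is over neighboring sites. Then $-h^{-2}L$ is the discrete Neumann Laplacian. Let $K_hx$ be the restriction of $Kx$ to the sites. By the Sobolev embedding, $|K_hx|_\infty\le C\|x\|$.

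The data are $y=K_hx^\dagger+\xi$. The $\xi_i$ are independent. Each is $0$ with probability $1-r$ and has law $\mathcal N(0,\varepsilon^2)$ with probability $r$, where $r\in(0,1)$ and $\varepsilon>0$ are fixed. The reconstruction is $x_{\alpha,\beta}=K_h^*p/\alpha$, where $p$ solves
$$\min_{|p|_\infty\le1}\ \frac1{2\alpha}\|K_h^*p\|^2+\frac b2|p|_L^2-\langle p,y\rangle,\qquad b:=\frac\beta{h^2}.\tag{2.1}$$
This is problem $(\mathcal P_\beta^*)$ of [8] with sampled data. The box constraint is imposed exactly, and $x$ is not discretized. We often write $x_\alpha$ for $x_{\alpha,\beta}$.

Constants $c,C>0$ may depend on $K,r,\varepsilon$ and on quantities fixed in the statement at hand. They never depend on $h$ or $\beta$.

### 2.2. Main results

Set
$$\mathcal R(h,\beta)=h^m+\big(\min\{1,b\}\,h^{d/2}\big)^{2m/(4m+d)}.$$

**Theorem 2.1.**

(i) *For every $\nu\in(0,1)$ there are $c,h_0>0$ with the following property. For all $h\le h_0$ and $\beta\ge0$, some $x^\dagger\in\mathcal M$ satisfies*
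$$\mathbb P\Big(\inf_{\alpha>0}\|x_{\alpha,\beta}-x^\dagger\|\ge c\,\mathcal R(h,\beta)\Big)\ge1-\nu.$$

(ii) *There are $C,h_0>0$ such that for all $h\le h_0$ and $\beta\ge0$, some deterministic $\alpha=\alpha(h,\beta)$ satisfies*
$$\sup_{x^\dagger\in\mathcal M}\mathbb E\|x_{\alpha,\beta}-x^\dagger\|^2\le C\,\mathcal R(h,\beta)^2.$$

The infimum in (i) is inside the probability, so the bound applies to every rule for $\alpha$, including the balancing and discrepancy principles.

For $\beta\ge h^2$ the order is $N^{-m/(4m+d)}$, the classical order of quadratic regularization under white noise [2]. For the inverse Laplacian, keeping $\beta>0$ fixed turns the order $h^2$ into $h^{2/9}$ if $d=1$ and into $h^{2/5}$ if $d=2$. Retaining the order $h^2$ requires $\beta=O(h^6)$.

The next bound applies to each individual solution.

**Theorem 2.2.** *Fix $x^\dagger\in L^2(\Omega)\setminus\{0\}$, $B\ge1$, and $\nu\in(0,1)$. There are $c,h_0>0$ such that for $h\le h_0$ and $h^{2m+2}\le\beta\le Bh^2$, with probability at least $1-\nu$,*
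$$\inf_{\alpha>0}\|x_{\alpha,\beta}-x^\dagger\|\ge c\max\Big\{h^m\Big(\frac{\beta}{h^{2m+2}}\Big)^{\frac{2m-d}{4m}},\ \big(bh^{d/2}\big)^{\frac{4m}{6m+d}}\Big\}.$$

The last result concerns fixed $\alpha$, as in the path-following method of [8].

**Theorem 2.3.** *There is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and $x^\dagger\in\mathcal M\setminus\{0\}$, and let $(h,\beta)\to(0,0)$ along a sequence. Then $x_{\alpha,\beta}\to x^\dagger$ in probability if and only if $\beta/h^2$ has no accumulation point in $(0,\infty)$.*

## 3. Properties of minimizers

### 3.1. Primal problem and obstacle problem

For a grid function $v$, let
$$\Phi(v)=\max_{|p|_\infty\le1}\Big(\langle p,v\rangle-\frac b2|p|_L^2\Big),$$
and let $P(v)=\partial\Phi(v)$ be the set of maximizers. The optimality condition of (2.1) is
$$\alpha x_\alpha=K_h^*p,\qquad p\in P(y-K_hx_\alpha).\tag{3.1}$$
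Thus $x_\alpha$ is the unique minimizer of $\Phi(y-K_hx)+\frac\alpha2\|x\|^2$. A function with $|p|_\infty\le1$ belongs to $P(v)$ exactly when there is a multiplier $\lambda$ with
$$bLp+\lambda=v,\qquad \lambda_ip_i=|\lambda_i|\quad\text{for all }i.\tag{3.2}$$
We call $f$ subharmonic where $Lf\le0$.

**Lemma 3.1.** *Let $b>0$, $p\in P(v)$, and $p'\in P(v')$.*

(a) *We have $bL(p-p')^+\le(v-v')1_{\{p>p'\}}$. Hence $bL|p-p'|\le|v-v'|$, and $p\le p'$ if $v<v'$ everywhere.*

(b) *If $|v_i|>4db$, then $p_i=\operatorname{sign}v_i$.*

(c) *Elements of $P(v)$ differ by constants, and they coincide if $\sum_iv_i\ne0$.*

*Proof.* Where $p_i>p_i'$, we have $\lambda_i\ge0\ge\lambda_i'$ and $(L(p-p')^+)_i\le(L(p-p'))_i$. Elsewhere $(L(p-p')^+)_i\le0$. This gives the inequalities in (a), and summing the first over all sites gives the comparison. Part (b) follows from $|Lp|_\infty\le4d$. For (c), the objective is strictly concave modulo constants, and adding a constant $t$ changes it by $t\langle1,v\rangle$. ∎

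**Lemma 3.2.** *The path $\alpha\mapsto x_\alpha$ is continuous, satisfies $\|x_\alpha\|\le C/\alpha$, and contains at most one point of each norm. Suppose that $\|x_\alpha-x^\dagger\|\le\theta\|x^\dagger\|$ with $x^\dagger\ne0$ and $\theta\in(0,1)$. Then the path contains a point $x'$ with*
$$\|x'\|=(1-\theta)\|x^\dagger\|,\qquad\|x'-x^\dagger\|\le3\sqrt\theta\,\|x^\dagger\|.$$

*Proof.* The norm bound follows from (3.1). For $\alpha<\alpha'$, the monotonicity of $P$ gives $(\alpha x_\alpha-\alpha'x_{\alpha'},x_\alpha-x_{\alpha'})\le0$, that is,
$$\alpha\|x_\alpha-x_{\alpha'}\|^2\le(\alpha'-\alpha)(x_{\alpha'},x_\alpha-x_{\alpha'}).$$
This implies continuity and $\|x_\alpha-x_{\alpha'}\|^2\le\|x_\alpha\|^2-\|x_{\alpha'}\|^2$. For the last claim, increase $\alpha'$ from $\alpha$ until $\|x_{\alpha'}\|=(1-\theta)\|x^\dagger\|$. Then $\|x_\alpha-x_{\alpha'}\|^2\le4\theta\|x^\dagger\|^2$. ∎

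### 3.2. Cubes and polynomials

For a power of two $k\le n$, a *$k$-cube* is a dyadic cube $Q\subset\Omega$ of side $\ell_Q=kh$. We write $\langle f,g\rangle_Q$ for the mean of $fg$ over the sites of $Q$, and $(f,g)_Q$ for its integral mean over $Q$.

Let $\mathcal P$ be the polynomials of degree less than $m$. Let $\|f\|_Q$ be the $H^m$ norm of $f|_Q$ after rescaling $Q$ to the unit cube. By the Bramble–Hilbert lemma, for every $f\in H^m$ there is $\pi_Q\in\mathcal P$ with
$$\sup_Q|f-\pi_Q|\le C\|f-\pi_Q\|_Q\le CR_Q(f),\qquad R_Q(f):=\ell_Q^m\,(|D^mf|^2,1)_Q^{1/2}.\tag{3.3}$$

Fix $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]^d$. Let $\psi_Q$ be its rescaling to $Q$. By convergence of Riemann sums, there is $k_0$ such that on $k$-cubes with $k\ge k_0$,
$$\langle\psi_Q\pi,\pi\rangle_Q\ge c\sup_Q|\pi|^2\quad\text{for all polynomials of degree at most }m.\tag{3.4}$$

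### 3.3. The dual variable for pure noise

We first show that the constraint is rarely active when $b$ is large.

**Lemma 3.3.** *We have $\mathbb E\Phi(\xi)\to0$ as $b\to\infty$ and $h\to0$. Moreover, for every $\vartheta>0$ there are $t,B,h_0>0$ such that for $b\ge B$ and $h\le h_0$ there is a random set $\mathcal C$ of sites with $\mathbb E\#\mathcal C\le\vartheta N$ and*
$$\{|p|=1\}\subset\mathcal C\qquad\text{whenever }p\in P(\xi+u),\ |u|_\infty<t.$$

*Proof.* Let $\bar\xi$ be the average of $\xi$ over $k$-cubes. Poincaré's inequality gives $\langle\xi,p\rangle\le|\bar\xi|_1+Ck|\xi|_2|p|_L$ for $|p|_\infty\le1$. Hence $0\le\mathbb E\Phi(\xi)\le C(k^{-d/2}+k^2/b)$, which proves the first claim.

Let $0<t\le1$. Almost surely $P(\xi+t)$ has a single element $\hat p$, and every $p$ in the statement satisfies $p\le\hat p$. The multiplier of $\hat p$ obeys
$$|\lambda|_1=\langle\xi+t,\hat p\rangle-b|\hat p|_L^2\le t+\Phi(\xi).$$

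Fix a site $i$. Let $p^{(i)}$ be the maximizer for $\xi+t$ under the extra constraint $p_i=1$, and put $\tau_i=b(Lp^{(i)})_i$. This number does not depend on $\xi_i$. By (3.2), $\hat p_i=1$ exactly when $\xi_i+t\ge\tau_i$, and then $\lambda_i=\xi_i+t-\tau_i$. For $M>0$ it follows that
$$\mathbb P(\hat p_i=1)\le\mathbb P(\xi_i>M-1)+\mathbb P(\tau_i\le M)\le\mathbb P(\xi_i>M-1)+\frac{\mathbb E|\lambda_i|}{\mathbb P(\xi_i\ge M+1)}.$$
Average over $i$. Choose first $M$ and then $t,B,h_0$ to make the result at most $\vartheta/2$. The lower constraint is treated symmetrically. ∎

Let $\zeta$ be the element of least norm in $P(\xi)$. It is an odd function of $\xi$, so $\mathbb E\zeta=0$. For a sufficiently large constant $B_0$, fixed in Appendix A, define a power of two $\Lambda$ by
$$\Lambda=4\quad\text{if }b\le B_0,\qquad\Lambda\le b^{2/(4-d)}<2\Lambda\quad\text{if }b>B_0.$$
On this scale $\zeta$ has both free regions and substantial contact sets.

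**Lemma 3.4.** *Suppose that $\Lambda\le n$. For each $\Lambda$-cube $U$ there is an event $\mathcal G_U$, determined by $\xi|_U$ and of probability at least $c_*>0$, on which the following hold.*

(a) *There is a grid function $\omega_U\ge0$, supported in $U$, with $|\zeta|+\omega_U\le1$ and $\langle\omega_U,1\rangle_U\ge c$. Its increments across edges are at most $C/\Lambda$.*

(b) *If $b>0$, then $\zeta=1$ on a set $A_U\subset U$ determined by $\xi|_U$. Simple random walk started anywhere in $U$ visits $A_U$ with probability at least $c$ before leaving the union of $U$ and the $\Lambda$-cubes touching it.*

*Proof.* The case $b>B_0$ is proved in Appendix A. For the other case, mark one site in each $4$-cube, chosen so that all its $2d$ neighbors lie in that cube. Call a marked site *$T$-shielded* if $\xi\ge T$ at its $d$ forward neighbors and $\xi\le-T$ at its $d$ backward neighbors.

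Let $\mathcal G_U$ be the event that the marked site $i$ of $U$ is $(4dB_0+2)$-shielded and $\xi_i=0$. Then $\zeta=\pm1$ at the neighbors, and consequently $\zeta_i=0$. Take $\omega_U=1_{\{i\}}$, and let $A_U$ consist of one forward neighbor. ∎

**Lemma 3.5.** *If $\Lambda\le n$, then for every $q\ge2$ and every deterministic $\varphi$,*
$$\Big\|\sum_i\varphi_i\zeta_i\Big\|_{L^q(\mathbb P)}^2\le C_q\Lambda^d\sum_i\varphi_i^2.$$

*Proof.* For $b=0$ the $\zeta_i=\operatorname{sign}\xi_i$ are independent, bounded, and centered, so the claim is standard. Let $b>0$, and let $\zeta^V$ result from resampling $\xi$ on a $\Lambda$-cube $V$.

The function $|\zeta-\zeta^V|$ is at most $2$ and is subharmonic outside $V$. It vanishes on each $A_U$ with $U\ne V$ for which $\mathcal G_U$ occurs. Hence $|\zeta_i-\zeta_i^V|\le2H_i$, where $H_i$ is the probability that the walk from $i$ reaches $V$ before these sets.

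Let $D(U,V)$ be the maximum-norm distance between the indices of two cubes, and let $i\in U$. Consider the first times at which the walk is in a cube at distance $D(U,V),D(U,V)-2,\dots$ from $V$, as long as this distance is at least $2$. At each such time the current cube has not been visited before. Its noise is therefore independent of the path and of survival so far. By Lemma 3.4(b), the conditional probability of absorption before the distance drops by two more is at least $c$. Thus
$$\mathbb EH_i^q\le\mathbb EH_i\le Ce^{-cD(U,V)}.$$

Now reveal the noise cube by cube. The Burkholder and Minkowski inequalities bound the left side of the claim by
$$C_q\sum_V\Big\|\sum_i\varphi_i(\zeta_i-\zeta_i^V)\Big\|_{L^q(\mathbb P)}^2\le C_q\sum_V\Big(\sum_Ue^{-cD(U,V)/q}\sum_{i\in U}|\varphi_i|\Big)^2.$$
Young's convolution inequality and the Cauchy–Schwarz inequality finish the proof. ∎

## 4. Lower bounds

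Fix $\nu\in(0,1)$, and let $h$ be sufficiently small. We prove Theorem 2.1(i) in three ranges of $b$. Section 4.3 works for every $B\ge1$, and section 4.4 determines the value of $B$ to be used.

### 4.1. Test solutions

Divide $\Omega$ into $J=\ell^{-d}$ dyadic cubes $Q_j$ of side $\ell$. Put $\psi_j=\psi_{Q_j}$ and $z_j=A\psi_j$. The $z_j$ have disjoint supports, and (K) gives
$$Kz_j=\psi_j,\qquad\|z_j\|\asymp\ell^{d/2-m},\qquad\sum_j|(e,z_j)|\le C\ell^{-m}\|e\|\quad(e\in L^2).\tag{4.1}$$
For $s\in\{\pm1\}^J$ define
$$x_s=\gamma\ell^{2m}\sum_js_jz_j=K^*\Big(\gamma\ell^{2m}\sum_js_jA'A\psi_j\Big).$$
If the constant $\gamma>0$ is small, then $x_s\in\mathcal M$. The norm $\rho=\|x_s\|\asymp\gamma\ell^m$ does not depend on $s$.

We take $s$ uniformly distributed and independent of $\xi$. It suffices to prove Theorem 2.1(i) for the joint law of $(s,\xi)$, since it then holds for some fixed $s$. A sign vector *recovers* $s$ if it agrees with $s$ in at least $3J/4$ places. By Hoeffding's inequality, a vector independent of $s$ does so with probability at most $e^{-J/8}$.

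### 4.2. The range $b\le h^{2m}$

Here $\mathcal R\asymp h^m$. Take $\ell=h/2$. The sites are vertices of the cubes $Q_j$, so $K_hx_s=0$, and the path $(x_\alpha)$ is independent of $s$.

Suppose that $\inf_\alpha\|x_\alpha-x_s\|<\theta\rho$. By Lemma 3.2, the point $x'$ of norm $(1-\theta)\rho$ on the path satisfies $\|x'-x_s\|^2\le9\theta\rho^2$. Each $j$ with $s_j(x',z_j)\le0$ contributes at least $c\rho^2/J$ to this squared distance. For a small constant $\theta$, the signs of $(x',z_j)$ therefore recover $s$. This has probability at most $e^{-J/8}$, which proves the claim in this range.

### 4.3. The range $h^{2m}\le b\le B$

Let $T=4dB+2$ and $S=\{i:|\xi_i|\ge T\}$. This set is nonempty with probability tending to one. By Lemma 3.1, for $|u|_\infty\le1$ the set $P(\xi+u)$ then consists of one function, which equals $\operatorname{sign}\xi$ on $S$.

Let $G$ be the inverse of $L$ with zero values on $S$. Its entries are $G_{ij}=H_{ij}G_{jj}$, where $H_{ij}$ is the probability that the walk from $i$ reaches $j$ before $S$. The effective resistance $G_{jj}$ is at most the graph distance $\operatorname{dist}(j,S)$, which has exponential tails on $\{S\ne\emptyset\}$. A path from $i$ to $j$ visits at least $\operatorname{dist}(i,j)$ distinct sites, so $\mathbb EH_{ij}^2\le e^{-c\operatorname{dist}(i,j)}$. Hence $\mathbb E\big[|G1|_1;\,S\ne\emptyset\big]\le C$.

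Markov's inequality, Lemma 3.1(a), and the maximum principle now give an event of probability at least $1-\nu/4$, determined by $S$, on which
$$|P(\xi+u)-P(\xi+u')|_1\le\frac Cb|u-u'|_\infty\qquad(|u|_\infty,|u'|_\infty\le1).\tag{4.2}$$
The same bound holds for any other noise vector with the same set $S$.

The next lemma uses shielded outliers. Their signs enter the dual variable without affecting it at any other site.

**Lemma 4.1.** *Fix $\iota>0$. Let $\ell=kh\le h^\iota$, where the power of two $k$ exceeds a sufficiently large constant, and put $\eta=k^{-d/2}$. Consider either a fixed $x^\dagger$ with $\mu(\alpha)=\eta$, or $x^\dagger=x_s$ with $\mu(\alpha)=\max\{\eta,\alpha\}$. With probability at least $1-\nu/2$,*
$$\|x_\alpha-x^\dagger\|\ge c\min\big\{1,\ b\eta\ell^{-m},\ \mu(\alpha)\ell^m/\alpha\big\}\qquad\text{for all }0<\alpha\le h^{-2m}.$$

*Proof.* Let $W$ be the set of $T$-shielded marked sites that belong to $S$. Let $\xi^\flat$ equal $|\xi|$ on $W$ and $\xi$ elsewhere. Given $\xi^\flat$, the signs $\sigma_i=\operatorname{sign}\xi_i$, $i\in W$, are independent and uniform. For $|u|_\infty\le1$,
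$$P(\xi+u)=P(\xi^\flat+u)+(\sigma-1)1_W.$$
Indeed, this change affects (3.2) only at sites of $S$, where the sign condition holds automatically.

Put $e=x_\alpha-x^\dagger$. If $|K_he|_\infty\le1$, testing (3.1) with $z_j$ gives
$$Y_j(\alpha)-F_j(-K_he)=-\alpha J(e,z_j),\tag{4.3}$$
where
$$Y_j(\alpha)=\alpha J(x^\dagger,z_j)-\langle\sigma1_W,\psi_j\rangle_{Q_j},\qquad F_j(u)=\langle P(\xi^\flat+u)-1_W,\psi_j\rangle_{Q_j}.$$
We use the normalized norm $|\cdot|_1$ on $\mathbb R^J$ as well. The map $F$ is determined by $\xi^\flat$, and (4.2) gives $|F(u)-F(u')|_1\le C|u-u'|_\infty/b$.

Except with probability $e^{-cJ}$, at least half of the cubes $Q_j$ contain at least $ck^d$ sites of $W$ at which $\psi_j=1$. Condition on a value of $\xi^\flat$ for which this and (4.2) hold. We claim that for each fixed $\alpha$ and $t\in\mathbb R^J$,
$$\mathbb P\big(|Y(\alpha)-t|_1\le c_1\mu(\alpha)\ \big|\ \xi^\flat\big)\le e^{-J/16}.\tag{4.4}$$

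A sum of $M$ independent signs takes each value with probability at most $M^{-1/2}$. On each of the cubes just described, it follows that $|Y_j(\alpha)-t_j|>c\eta$ with probability at least $\frac12$, provided $k$ is large and $c$ is small. If $x^\dagger=x_s$, changing $s_j$ changes $Y_j(\alpha)$ by at least $c\alpha$, so the same statement holds with $\alpha$ in place of $\eta$. The coordinates of $Y(\alpha)$ are conditionally independent, and Hoeffding's inequality gives (4.4).

It remains to make (4.4) uniform in $e$ and $\alpha$. By Birman and Solomyak [1], the unit ball of $H^m(\Omega)$ can be covered by $\exp(C\delta^{-d/m})$ balls of radius $\delta$ in the supremum norm. Let $E=c_2\min\{1,b\eta\ell^{-m}\}$. For small $c_2$, the set $\{F(-K_he):\|e\|\le E\}$ is therefore well defined and has a $(c_1\eta/4)$-net with at most $e^{J/32}$ points.

Round $\alpha$ up to a multiple of $h^{m+d}$. By (4.1), this changes $Y(\alpha)$ by at most $Ch^d\le c_1\eta/4$. The union bound in (4.4) over the net and the rounded parameters is $h^{-3m-d}e^{-J/32}$, which tends to zero.

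Outside this exceptional event, $|Y(\alpha)-F(-K_he)|_1\ge c_1\mu(\alpha)/2$ whenever $\|e\|\le E$. By (4.3) and (4.1), this forces $\alpha\ell^{-m}\|e\|\ge c\mu(\alpha)$. ∎

To obtain Theorem 2.1(i) in this range, choose an admissible $k\asymp(b/h^{2m})^{2/(4m+d)}$. Then $b\eta\asymp\ell^{2m}$ and $\ell^m\asymp\mathcal R$. Lemma 4.1 gives $\|x_\alpha-x_s\|\ge c\ell^m$ for $\alpha\le h^{-2m}$. For larger $\alpha$ we have $\|x_\alpha\|\le Ch^{2m}\le\rho/2$, so the same bound holds.

*Proof of Theorem 2.2.* Lemma 3.5 gives $|\langle\zeta,K_hx^\dagger\rangle|\le Ch^{d/2}$ with probability at least $1-\nu/4$. Test (3.1) with $x^\dagger$ and use (4.2). With probability at least $1-\nu/2$, every $\alpha$ for which $e=x_\alpha-x^\dagger$ has norm at most a small constant $c_0$ then satisfies
$$\tfrac12\alpha\|x^\dagger\|^2\le\alpha(x_\alpha,x^\dagger)\le Ch^{d/2}+C\|e\|/b.\tag{4.5}$$

Set
$$\ell_0=\min\big\{b^{1/(2m)},(bh^{d/2})^{2/(6m+d)}\big\}\ge h,\qquad E_0=bh^{d/2}\ell_0^{-m-d/2}.$$
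Then $E_0$ is the maximum in the theorem, and it tends to zero with $h$. Suppose that $\|e\|\le E_0$. Lemma 3.2 gives $\alpha\le C$. Together with (4.5), this yields
$$\alpha b\le C\min\{b,E_0\}\le C\ell_0^{2m}.$$
Lemma 4.1 with $\ell\asymp\ell_0$ now gives $\|e\|\ge cb\eta\ell^{-m}\ge cE_0$. ∎

### 4.4. The range $b\ge B$

Choose $\ell=kh\asymp h^{d/(4m+d)}$, so that
$$\ell^{2m}\asymp k^{-d/2},\qquad\ell^m\asymp\mathcal R.\tag{4.6}$$
Let $y^\dagger=K_hx_s$ and $a=\gamma\ell^{2m}$. We show that the method barely notices when the whole signal is moved to the corrupted sites, where Gaussian noise hides it.

*Step 1: Moving the signal.* Let $S_0=\{\xi\ne0\}$. Transport each value $y_i^\dagger$ along a shortest path to a nearest site of $S_0$, with paths determined by $S_0$. Let $\bar y_j$ be the total that arrives at $j$. The number of paths through $j$ is at most
$$D_j=\#\{i:\operatorname{dist}(i,j)\le\operatorname{dist}(i,S_0)\}.$$
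If $S_0$ is empty, put $\bar y=D=0$. For every $q\ge1$,
$$\|D_j\|_{L^q(\mathbb P)}\le\sum_i(1-r)^{\operatorname{dist}(i,j)/q}\le C_q.$$
Since $|\bar y_j|\le aD_j$ and $a$ is of the order of a positive power of $h$, we have $|\bar y|_\infty\to0$ in probability.

Put $g=y^\dagger-\bar y$. If $S_0\ne\emptyset$, summing increments along the paths gives $|\langle g,\varphi\rangle|\le Ca|D|_2|\varphi|_L$. Thus, with probability at least $1-\nu/4$,
$$|\langle g,\varphi\rangle|\le Ca|\varphi|_L\qquad\text{for all }\varphi.\tag{4.7}$$

Let $\tilde y=\bar y+\xi$. Given $(s,S_0)$, the relative entropy of the law of $\tilde y$ with respect to that of $\xi$ is $\sum_j\bar y_j^2/(2\varepsilon^2)$. Its mean is at most $Ca^2N\le C\gamma^2J$. We use Fano's inequality (see [9, 16]) in the form
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2,$$
applied to the laws of $(s,\tilde y)$ and $(s,\xi)$. It shows that any function of $\tilde y$ recovers $s$ with probability at most $C\gamma^2+C/J$. Fix $\gamma$ so that this is at most $\nu/4$ for small $h$.

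*Step 2: Comparing reconstructions.* Let $\theta$ be small and let $\kappa\ge k_0$ be a power of two. Both are chosen at the end, and the constants $C$ below do not depend on them.

Apply Lemma 3.3 with $\vartheta=\nu\theta^2\kappa^{-d}/4$. This fixes $t$ and $B$. Let $\Omega_0$ be the union of the $\kappa$-cubes that miss $\mathcal C$. With probability at least $1-3\nu/4$, we have (4.7), $|\bar y|_\infty<t/2$, and $|\Omega\setminus\Omega_0|\le\theta^2$. Assume these three properties, and suppose that
$$\inf_\alpha\|x_\alpha-x_s\|<\theta\rho.\tag{4.8}$$

Let $x'$ be given by Lemma 3.2, with dual variable $p'$. Let $\tilde x$ be the minimizer of least norm of $\Phi(\tilde y-K_hx)$ over the ball $\|x\|\le(1-\theta)\rho$. It is a function of $\tilde y$ alone. There is $\tilde p\in P(\tilde y-K_h\tilde x)$ such that $K_h^*\tilde p$ lies in the normal cone of the ball at $\tilde x$. By (3.1), $K_h^*p'$ lies in the normal cone at $x'$. Hence
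$$\langle q,f\rangle\ge0,\qquad\text{where }q=p'-\tilde p,\quad f=K(x'-\tilde x).$$

Subtracting the two systems (3.2) gives
$$bLq+\lambda'-\tilde\lambda=g-f.$$
Test with $q$ and use $\langle\lambda'-\tilde\lambda,q\rangle\ge0$ and (4.7). This gives $b|q|_L\le Ca$. For small $h$, both residuals differ from $\xi$ by less than $t$, so both multipliers vanish outside $\mathcal C$. Therefore
$$\langle f,\omega\rangle\le Ca|\omega|_L\qquad\text{for all }\omega\text{ that vanish on }\mathcal C.\tag{4.9}$$

For each $\kappa$-cube $Q\subset\Omega_0$, take $\pi_Q$ from (3.3). Put $\omega=\sum_Q\psi_Q\pi_Q/\sup_Q|\pi_Q|$, omitting zero polynomials. Then $|\omega|_L\le C/\kappa$. Also $\sum_Q|Q|R_Q(f)\le C(\kappa h)^m\rho\le Ca(\kappa/k)^m$. From (3.3), (3.4), and (4.9) we obtain
$$\int_{\Omega_0}|f|\le Ca\big(\kappa^{-1}+(\kappa/k)^m\big).\tag{4.10}$$

*Step 3: Recovering the signs.* Call $j$ regular if $|Q_j\setminus\Omega_0|\le\theta|Q_j|$. At most $\theta J$ indices are not regular. By (3.3) and the equivalence of norms on $\mathcal P$, we have $\sup_{Q_j}|f|\le C(|f|,1)_{Q_j}+CR_{Q_j}(f)$. For small $\theta$ and regular $j$, it follows that
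$$(|f|,1)_{Q_j}\le2(|f|,1_{\Omega_0})_{Q_j}+C\theta R_{Q_j}(f).\tag{4.11}$$

Choose a bounded function $\chi$ on $\Omega$ that is orthogonal to $\mathcal P$ and satisfies $(\chi,\psi)=1$. Let $\chi_j$ be its rescaling to $Q_j$. We have
$$(K\tilde x,\chi_j)_{Q_j}=as_j+(K(x'-x_s),\chi_j)_{Q_j}-(f,\chi_j)_{Q_j}.$$
By (3.3), the absolute value of the middle term has average at most $C\ell^m\|x'-x_s\|\le Ca\sqrt\theta$ over $j$. The average of $R_{Q_j}(f)$ is at most $Ca$. With (4.10) and (4.11), this shows that the sign of $(K\tilde x,\chi_j)_{Q_j}$ differs from $s_j$ for a fraction of indices at most
$$\theta+C\big(\sqrt\theta+\kappa^{-1}+(\kappa/k)^m\big).$$

Choose $\theta$ and $\kappa$ so that this is below $\frac14$ for small $h$. Then a function of $\tilde y$ recovers $s$. By Step 1, the event (4.8) has probability at most $3\nu/4+\nu/4=\nu$. This completes the proof of Theorem 2.1(i). ∎

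## 5. Upper bounds

Throughout this section, $x^\dagger=K^*w$ with $\|w\|_{L^\infty}\le1$.

### 5.1. Approximate dual solutions

For a cube $Q$ put $[p]_Q=\sup\{\langle p,f\rangle_Q:\|f\|_Q\le1\}$. Note that $[p]_Q\le C\langle|p|,1\rangle_Q$.

**Lemma 5.1.** *Let $e_1\in L^2(\Omega)$ and $|p|_\infty\le1$. Put $v=\xi-K_he_1$ and $\Gamma=\Phi(v)-\langle p,v\rangle+\frac b2|p|_L^2$. Then*
$$\|x_\alpha-x^\dagger\|\le3\|e_1\|+\frac2\alpha\|K_h^*p-\alpha x^\dagger\|+\sqrt{2\Gamma/\alpha}.\tag{5.1}$$
*If every cube $Q$ of a partition of $\Omega$ into dyadic cubes of side at least $h$ satisfies*
$$\langle p,\pi\rangle_Q=\alpha(w,\pi)_Q\qquad\text{for all }\pi\in\mathcal P,\tag{5.2}$$
*then $\|K_h^*p-\alpha x^\dagger\|^2\le C\sum_Q|Q|\,\ell_Q^{2m}([p]_Q+\alpha)^2$.*

*Proof.* Put $x_1=x^\dagger+e_1$ and $z=x_\alpha-x_1$. We have $\Phi(v-K_hz)\ge\Phi(v)-\Gamma-(K_h^*p,z)$. The minimality of $x_\alpha$ then gives
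$$\frac\alpha2\|z\|^2\le\Gamma+(K_h^*p-\alpha x_1,z),$$
which implies (5.1).

For the second claim, let $z\in L^2$ be arbitrary and put $f=Kz$. By (5.2), we may subtract $\pi_Q$ from $f$ on each cube. Hence
$$(K_h^*p-\alpha x^\dagger,z)\le C\sum_Q|Q|([p]_Q+\alpha)R_Q(f).$$
The Cauchy–Schwarz inequality and (K) complete the proof. ∎

### 5.2. Short correlation length

**Proposition 5.2.** *There is $\alpha_0\in(0,1]$ such that if $k\le n$ is a power of two and $(\Lambda/k)^{d/2}\le\alpha\le\alpha_0$, then*
$$\mathbb E\|x_\alpha-x^\dagger\|^2\le C\big((kh)^{2m}+\alpha b/\Lambda^2\big).$$

*Proof.* Let $Q$ be a $k'$-cube with $k'\ge k$, and let $(f_l)$ be an orthonormal basis for $\|\cdot\|_Q$. Then $[\zeta]_Q^2=\sum_l\langle\zeta,f_l\rangle_Q^2$. Point evaluations are bounded, so $\sum_lf_l^2\le C$ on $Q$. Lemma 3.5 and Minkowski's inequality give
$$\big\|[\zeta]_Q\big\|_{L^q(\mathbb P)}\le C_q(\Lambda/k')^{d/2}.\tag{5.3}$$

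Fix a power of two $M$ such that every $\pi\in\mathcal P$ satisfies $|\pi|\ge\frac12\sup_Q|\pi|$ throughout one of the $M^d$ equal subcubes of $Q$. A small $\alpha_0$ ensures $k\ge M\Lambda$. Call $Q$ *good* if $[\zeta]_Q\le\alpha_0$ and, in each of these subcubes, $\mathcal G_U$ occurs for a fraction at least $c_*/2$ of the $\Lambda$-cubes $U$. By (5.3) and Hoeffding's inequality,
$$\mathbb P(Q\text{ is not good})\le C(\Lambda/k')^{2m+d}.\tag{5.4}$$

On a good cube we have $\sum_U|\langle\omega_U,\pi\rangle_Q|\ge c\sup_Q|\pi|$ for all $\pi\in\mathcal P$, where the sum is over those $U\subset Q$ for which $\mathcal G_U$ occurs. By the Hahn–Banach theorem, there are numbers
$$|t_U|\le C([\zeta]_Q+\alpha)$$
such that $\zeta+\sum_Ut_U\omega_U$ satisfies (5.2) on $Q$. This constant $C$ does not depend on $\alpha_0$, and we fix $\alpha_0$ so that $|t_U|\le1$.

Suppose that $\Omega$ is good. Consider all $k$-cubes, together with all larger dyadic cubes that have a child which is not good. The maximal cubes in this family partition $\Omega$. Each of them is good, since otherwise its parent would belong to the family.

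Apply the correction above on each of these cubes, and write the result as $p=\zeta+\omega$. Then $|p|_\infty\le1$ and $[p]_Q\le C([\zeta]_Q+\alpha)$. The multiplier of $\zeta$ vanishes wherever $\omega\ne0$. With $e_1=0$ we therefore have $\Gamma=\frac b2|\omega|_L^2$. Lemmas 3.4(a) and 5.1 give
$$\|x_\alpha-x^\dagger\|^2\le C\Big(\frac{(kh)^{2m}}{\alpha^2}+\frac b{\alpha\Lambda^2}\Big)X,\qquad X=\sum_Q|Q|\Big(\frac{\ell_Q}{kh}\Big)^{2m}([\zeta]_Q+\alpha)^2.$$
By (5.3), the $k$-cubes contribute at most $C\alpha^2$ to the expectation of $X$. By (5.4), the larger cubes contribute at most
$$C\sum_{k'=2k,4k,\dots}(k'/k)^{2m}(\Lambda/k')^{2m+d}\le C\alpha^2.$$

If $\Omega$ is not good, use $\|x_\alpha-x^\dagger\|\le C/\alpha$. This event contributes at most $C(k/\Lambda)^d(\Lambda/n)^{2m+d}\le C(kh)^{2m}$ to the mean squared error. ∎

### 5.3. Long correlation length

**Proposition 5.3.** *Let $\ell=kh$ be as in (4.6), and suppose that $\alpha_*:=k^{2-d/2}/b$ is bounded by a fixed constant. For small $h$ there is a deterministic $\alpha\asymp\alpha_*$, independent of $x^\dagger$, with $\mathbb E\|x_\alpha-x^\dagger\|^2\le C\ell^{2m}$.*

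*Proof.* We first remove the low frequencies of the noise. By (3.4), there are affine functions $\pi_Q$ such that $v=\xi-\sum_Q\psi_Q\pi_Q$ is orthogonal to affine functions on the sites of each $k$-cube $Q$. They satisfy $\mathbb E\sup_Q|\pi_Q|^2\le Ck^{-d}$. Put $e_1=A\sum_Q\psi_Q\pi_Q$. Then $v=\xi-K_he_1$ and
$$\mathbb E\|e_1\|^2\le C\ell^{-2m}k^{-d}\le C\ell^{2m}.$$

Write $v=\Pi\xi$. The linear map $\Pi$ is uniformly bounded in $|\cdot|_2$, and $\Pi^*$ annihilates functions that are affine on each $k$-cube. The second differences of a grid function $\varphi$ are bounded in mean square by $C|L\varphi|_2$, because $L$ is a sum of commuting nonnegative one-dimensional operators. Two applications of Poincaré's inequality give
$$|\Pi^*\varphi|_2\le C\min\{|\varphi|_2,\ k^2|L\varphi|_2\}.\tag{5.5}$$

Let $Z$ be the solution of $bLZ=v$ with mean zero. Decompose $Z=\sum_{j\ge0}Z_j$ according to the spectrum of $L$. The piece $Z_0$ corresponds to $(0,k^{-2}]$, and $Z_j$ to $(4^{j-1}k^{-2},4^jk^{-2}]$ for $j\ge1$.

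The eigenvectors of $L$ are products of cosines. Band $j$ contains at most $CN(2^j/k)^d$ of them. When normalized in $|\cdot|_2$, they are uniformly bounded and have increments at most $C2^j/k$. By (5.5), each value of $Z_j$ is therefore a linear form in $\xi$ whose coefficient vector has Euclidean norm at most
$$Cb^{-1}k^24^{-j}(2^j/k)^{d/2}\le C\alpha_*2^{-j/2}.$$
Here we used $d\le3$. For an increment of $Z_j$, the bound has an extra factor $2^j/k$. Since the $\xi_i$ are sub-Gaussian, the same bounds hold for the $L^q(\mathbb P)$ norms, up to a factor $C_q$.

Let $Z_j'$ be $Z_j$ truncated at $\pm c_12^{-j/4}$, where $c_1$ is a small constant, and put $Z'=\sum_jZ_j'$. Then $|Z'|_\infty\le7c_1$ and $\mathbb E|Z'|_2^2\le C\alpha_*^2$.

By the moment bound with $q=16$, the function $Z_j$ is truncated at a given site with probability at most $C2^{-4j}$. An increment of $Z_j-Z_j'$ is no larger than that of $Z_j$, and it vanishes unless an endpoint is truncated. The Cauchy–Schwarz inequality gives $\mathbb E|Z_j-Z_j'|_L^2\le C\alpha_*^2k^{-2}2^{-j}$. Hence
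$$\mathbb E|Z-Z'|_L^2\le C\alpha_*^2k^{-2}.$$

Set $\alpha=\min\{\alpha_*,c_1\}$. By (3.4), there are $\pi_Q'\in\mathcal P$ such that $p=Z'+\sum_Q\psi_Q\pi_Q'$ satisfies (5.2) on all $k$-cubes, with
$$\sup_Q|\pi_Q'|\le C(\langle|Z'|,1\rangle_Q+\alpha).$$
For small $c_1$ we have $|p|_\infty\le1$. Moreover $\mathbb E|p|_2^2\le C\alpha^2$ and $\mathbb E|Z-p|_L^2\le C\alpha^2k^{-2}$.

Dropping the constraint in the definition of $\Phi$ gives $\Phi(v)\le\frac b2|Z|_L^2$, and so $\Gamma\le\frac b2|Z-p|_L^2$. Thus
$$\mathbb E\Gamma/\alpha\le Cb\alpha k^{-2}\le Ck^{-d/2}\le C\ell^{2m}.$$
Lemma 5.1 gives the claim. ∎

*Proof of Theorem 2.1(ii).* If $b\le B_0$, choose $k\asymp\max\{1,(b/h^{2m})^{2/(4m+d)}\}$ so large that $\alpha=(4/k)^{d/2}\le\alpha_0$. Proposition 5.2 gives the bound $C((kh)^{2m}+bk^{-d/2})\le C\mathcal R^2$.

If $b>B_0$, choose $k$ as in (4.6), and recall that $b\asymp\Lambda^{2-d/2}$. If $(\Lambda/k)^{d/2}\le\alpha_0$, apply Proposition 5.2 with $\alpha=(\Lambda/k)^{d/2}$. Then $\alpha b/\Lambda^2\le Ck^{-d/2}\le C\mathcal R^2$. Otherwise $\alpha_*$ is bounded, and Proposition 5.3 applies. ∎

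## 6. Fixed regularization parameter

*Proof of Theorem 2.3.* Take $\alpha_0$ from Proposition 5.2. By passing to subsequences, it suffices to treat the case in which $b$ has a limit in $[0,\infty]$.

If the limit lies in $(0,\infty)$, then (4.5) shows that $\|x_\alpha-x^\dagger\|\ge c$ with probability at least $1-\nu/2$ for small $h$. Convergence therefore fails.

If $b\to0$, apply Proposition 5.2 with $\Lambda=4$ and a fixed large $k$. It gives $\mathbb E\|x_\alpha-x^\dagger\|^2\le C(h^{2m}+b)\to0$.

If $b\to\infty$, choose a smooth $w_1$ with $|w_1|\le1$. Apply (5.1) with $e_1=0$ and with $p=\alpha w_1$ at the sites. Lemma 3.3 gives $\mathbb E\Gamma=\mathbb E\Phi(\xi)+O(\beta)\to0$. The unit ball of $H^m(\Omega)$ is bounded and equicontinuous, so $K_h^*p\to\alpha K^*w_1$ in norm. Hence
$$\limsup\mathbb E\|x_\alpha-x^\dagger\|\le2\|K^*(w_1-w)\|,$$
and the right side can be made arbitrarily small. ∎

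*Remark 6.1.* Under the assumptions of Theorem 2.3, the proof shows that the error at $\beta=h^2$ exceeds the errors at $\beta=h$ and at $\beta=h^3$ with probability tending to one.

Such a peak appears in [8, Table 2]. The reported errors are about $7.7\cdot10^{-3}$, $2.1\cdot10^{-2}$, and $3.8\cdot10^{-4}$ at $\beta=1.6\cdot10^{-3}$, $2.6\cdot10^{-6}$, and $1.3\cdot10^{-12}$. The authors tentatively attribute it to competition between the $\alpha$ and $\beta$ terms. In our model the peak arises from the interaction of the smoothing with individual outliers, and its scale $h^2$ is the same for all small fixed $\alpha$. The discretization in [8] differs from (2.1), so this comparison is qualitative.

## 7. Conclusion

For operators satisfying (K) in dimension $d\le3$, and for Gaussian outliers at independent random sites, we have determined the order of the worst-case error of the smoothed dual method on $\mathcal M$ for every $\beta$. The order of unsmoothed L¹ fitting survives exactly when $\beta=O(h^{2m+2})$. The gain in order over least squares is gone once $\beta\ge h^2$, and no choice of $\alpha$ restores it. The analysis does not cover exponentially ill-posed operators, a finite Moreau–Yosida penalty, or the number of Newton steps.

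## Appendix A. Proof of Lemma 3.4 for $b>B_0$

Put $M=\Lambda-1$ and identify the sites of $U$ with $\{0,1/M,\dots,1\}^d$. Let $Z$ solve $bLZ=\xi$ at the interior sites of $U$, with $Z=0$ on the outer layer. Fix $Z_0\in C_c^\infty((\frac14,\frac34)^d)$ with $|Z_0|\le3$, equal to $3$ on a ball $O_+$ and to $-3$ on a ball $O_-$. Define
$$\mathcal G_U=\big\{|Z-Z_0|\le\tfrac1{16}\text{ at all sites of }U\big\}.$$

*Probability of the event.* For $j\in\{1,\dots,M-1\}^d$, let $f_j(t)=2^{d/2}\prod_l\sin(\pi j_lt_l)$. Expansion in these eigenvectors gives
$$Z=\frac{M^{2-d/2}}b\sum_j\frac{g_j}{\mu_j}f_j,\qquad g_j=M^{-d/2}\sum_i\xi_if_j(i),\qquad\mu_j=4M^2\sum_l\sin^2\frac{\pi j_l}{2M}.$$
The prefactor lies in a fixed interval $[c,1]$. We have $\mu_j\ge4|j|^2$, and $\mu_j\to\pi^2|j|^2$ as $M\to\infty$. By the central limit theorem, any finitely many $g_j$ converge jointly to independent $\mathcal N(0,r\varepsilon^2)$ variables.

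View the series as a periodic function, and consider its part with $|j|>R$. By the moment bound for linear forms in $\xi$, the expected norm of this part in the Bessel potential space $H^{1/4,16}$ is at most
$$C\Big(\sum_{|j|>R}|j|^{-7/2}\Big)^{1/2}.$$
Since $d\le3$, this tends to zero as $R\to\infty$, uniformly in $M$, and the space embeds into the continuous functions.

The series therefore converges in law in $C([0,1]^d)$ to a Gaussian sine series with independent nondegenerate coefficients. The support of this limit is the closed span of the $f_j$, which contains all multiples of $Z_0$. Apply the portmanteau theorem along subsequences on which the prefactor converges. This gives $\liminf_{b\to\infty}\mathbb P(\mathcal G_U)>0$. We take $B_0$ large and assume $\mathcal G_U$ from now on.

*Proof of (b).* Let $p^-$ solve (3.2) at the interior sites of $U$, with $v=\xi$ and boundary values $-1$. Put $A_U=\{p^-=1\}$. The inequality in Lemma 3.1(a) is local, so the maximum principle gives $\zeta\ge p^-$ on $U$. Hence $\zeta=1$ on $A_U$.

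The function $Z-p^-$ is subharmonic at interior sites outside $A_U$. It equals $1$ on the outer layer, is at most $\frac{33}{16}$ on $A_U$, and is at least $\frac{31}{16}$ on $O_+$. Thus the walk from any site of $O_+$ visits $A_U$ before the outer layer with probability at least $\frac{15}{17}$.

By the invariance principle, with reflection at $\partial\Omega$, the walk from any site of $U$ reaches $O_+$ with probability at least $c$ before leaving the union of $U$ and the cubes touching it. The Markov property gives (b).

*Proof of (a).* The function $\zeta$ takes the value $1$ in $V=[\frac14,\frac34]^d$. Otherwise $Z-\zeta$ would be subharmonic on $V$, at most $\frac{17}{16}$ on $U\setminus V$, and at least $\frac{31}{16}$ on $O_+$, contrary to the maximum principle. In the same way, $\zeta$ takes the value $-1$ in $V$.

Let $p^0$ solve (3.2) at the interior sites of $U$, with $v=bLZ_0$ and boundary values $\zeta$. The function $(\zeta-Z)-(p^0-Z_0)$ vanishes on the outer layer. Wherever it exceeds $\frac1{16}$, we have $\zeta>p^0$, so it is subharmonic there by (3.2). It is therefore at most $\frac1{16}$. The symmetric argument applies from below, and we obtain $|\zeta-p^0|\le\frac18$ on $U$.

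At a contact site, $Lp^0$ and the multiplier have the same sign. Hence $|Lp^0|\le|LZ_0|\le C\Lambda^{-2}$ at all interior sites. The interior gradient estimate for the discrete Poisson equation [3] bounds the increments of $p^0$ on $[\frac18,\frac78]^d$ by
$$C\big(\Lambda^{-1}\max|p^0|+\Lambda\max|Lp^0|\big)\le C/\Lambda.$$
Since $p^0$ changes sign in $V$, there is a cube with at least $c\Lambda$ sites per side on which $|p^0|\le\frac14$, provided $B_0$ is large. On this cube $|\zeta|\le\frac12$. Take for $\omega_U$ a tent function of height $\frac12$ supported there. ∎
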